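\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\vl}{\underline{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\IXOMD}{\texttt{IXOMD}}
\newcommand{\algo}{\texttt{ForgetfulIXOMD}}

\title{Model-Free Learning for Zero-Sum\\ Partially Observable Markov Games without Resets:\\ The Minimax Regret Is $T/\log\log T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a player who learns an unknown two-player zero-sum partially observable Markov game from a single play of length $T$. The state is hidden, each player receives the reward and an arbitrary private observation, and \emph{the game is never reset}. Regret is measured against the value of the game with perfect recall. We show that the minimax regret is of order $T\min\{1,\log D/\log\log T\}$, where $D$ is a connectivity parameter of the hidden dynamics. The upper bound needs no observability assumption and does not depend on the number of states. It is attained by a model-free algorithm, which runs \IXOMD{} on blocks of logarithmic length. The matching lower bound holds with three actions. With polylogarithmically many actions it holds \emph{even if the hidden state is erased with probability $1/2$ at every step}. Finally, in every finite game, with no connectivity assumption, the algorithm secures the largest long-run reward that a player who knows the game can secure from every initial state.
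\end{abstract}

\section{Introduction}

We consider learning in a two-player zero-sum \emph{partially observable Markov game} (POMG) with bandit feedback. The learner sees its own actions, observations and rewards. It sees neither the state nor the opponent's actions, and it does not know the rules. \citet{kozuno2021} showed that a simple model-free algorithm, \IXOMD, learns such a game against any opponent if the game restarts every $H$ steps and the players have perfect recall. We ask what remains of this result when the game does not restart. Can an unknown POMG be learned from one uninterrupted play, and how fast?

\paragraph{With resets} Over $N$ episodes, \IXOMD{} has regret of order $X\sqrt{AN}$ up to logarithmic and horizon factors, where $X$ counts the learner's information sets and $A$ its actions. \citet{bai2022} and \citet{fiegel2023} obtained the optimal order $\sqrt{XAN}$. Perfect recall forces $X\ge A^{H-1}$, so these bounds say nothing about one long episode, in which no information set is seen twice. Bounds polynomial in $H$ are known if observations are informative about the state, in self-play \citep{liu2022} or against restricted opponents \citep{arora2026}.

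\paragraph{Without resets, observed state or one player} The value of an unknown repeated matrix game can be secured from reward feedback alone \citep{banos1968,megiddo1980}. If the state is observed and the dynamics are well connected, the value of a stochastic game is learned at a polynomial rate \citep{brafman2002,wei2017}. For one player and a hidden state, \citet{evendar2005} give asymptotic guarantees, and \citet{xiong2022} give a polynomial rate under mixing and identifiability conditions.

\paragraph{Without resets, hidden state and two players} Here even a known game is delicate. The value per step need not converge, even with public signals and observed rewards \citep{ziliotto2016}. \citet{chatterjee2026} prove that the long-run value exists and can be approximated for known games with public signals under a Doeblin-type condition. With private signals there is a further obstacle. The opponent's memory is part of what the learner does not know, and it does not mix, however fast the state does. We know of no regret bound for this setting.

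We let the learner cut time into blocks and treat each block as a fresh episode of \IXOMD. This is possible because the guarantee of \IXOMD{} survives when an adversary picks the game in each episode, and in particular its initial state. The difficulty is to bound what the learner loses by forgetting its history when the opponent does not. We show that with blocks of length $L$ the worst-case loss per step is of order $\log D/\log L$. Blocks of length about $\log T$ can be learned in $T$ steps, which gives the rate in Table~\ref{tab:rates}. We then show that no algorithm improves on this very slow rate.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lcccc@{}}
\toprule
 & Hidden state & Opponent & Resets & Regret per step\\
\midrule
\citet{kozuno2021} & yes & yes & yes & $T^{-1/2}$ for fixed $H$\\
\citet{wei2017} & no & yes & no & $T^{-\Omega(1)}$\\
\citet{xiong2022} & yes & no & no & $T^{-\Omega(1)}$\\
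This paper, upper and lower bound & yes & yes & no & $1/\log\log T$\\
\bottomrule
\end{tabular}
\caption{Dependence on the number $T$ of steps. Each row without resets assumes some form of connectivity or mixing.}
\label{tab:rates}
\end{table}

Our contributions are the following.
\begin{itemize}
\item \algo{} has regret $\cO(T\log D/\log\log T)$ with high probability (Theorem~\ref{thm:upper}). It does not need to know $D$ and uses $\cO(A)$ amortized operations per step.
\item Every algorithm suffers regret of this order, including the dependence on $D$ (Theorem~\ref{thm:lower}). This remains true under a one-step Doeblin condition, so fast mixing of the state does not make the problem easier.
\item Without any connectivity assumption, the long-run reward of the algorithm is the best that can be guaranteed from all initial states (Theorem~\ref{thm:all}).
\end{itemize}

\section{Preliminaries}

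We write $[n]=\{1,\dots,n\}$ and use natural logarithms.

\paragraph{Partially observable Markov game} A game has a finite state space $\cS$ of size $S$ and an initial distribution $p_0$. The max-player has $A\ge2$ actions and $O\ge2$ observations, and the min-player has $B$ actions and $O'$ observations. At step $t$ the players choose $a_t$ and $b_t$ simultaneously, and $(s_{t+1},o_t,o'_t)$ is drawn from a kernel $p(\cdot\mid s_t,a_t,b_t)$. The max-player sees $o_t$ and the min-player sees $o_t'$. The reward $r_t\in[0,1]$ is part of both observations. Let $G_n:=\sum_{t\le n}r_t$.

A policy ($\mu$ for the max-player, $\nu$ for the min-player) maps the player's own past actions and observations to a distribution over actions. Policies may also use private random variables, which adds no power \citep{kuhn1953}. We write $\E^{s,\mu,\nu}$ for the expectation from state $s$.

\paragraph{Learning procedure and regret} The learner is the max-player. It knows only $A$, $O$ and $T$, and plays once for $T$ steps. The opponent follows any policy, which may depend on the game and on the learning algorithm. The regret is
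\[
\regret^T:=V_T-G_T,\qquad V_T:=\max_\mu\min_\nu\E^{p_0,\mu,\nu}[G_T].
\]

\paragraph{Guarantees from an unknown state} Define
\[
\Vl_n:=\max_\mu\min_{s,\nu}\E^{s,\mu,\nu}[G_n],\qquad
\Vu_n:=\min_\nu\max_{s,\mu}\E^{s,\mu,\nu}[G_n],
\]
so that $0\le\Vl_n\le V_n\le\Vu_n\le n$. Given the complete history of a play, the current state is fixed and each player's continuation is a policy. Hence \emph{at any moment} the max-player can secure $\Vl_n$ in expectation over the next $n$ steps, and the min-player can concede at most $\Vu_n$. It follows that $\Vl_n$ is superadditive and $\Vu_n$ is subadditive. In particular $\vl:=\lim_n\Vl_n/n$ exists.

An \emph{informed policy} of the max-player is a pair $\bm\mu=(q,(\mu_s)_{s\in\cS})$: the player secretly draws the initial state $s$ from $q$ and then follows $\mu_s$. Informed policies $\bm\nu$ of the min-player are defined likewise. By the minimax theorem, some $\bm\mu$ gives $\E[G_n]\ge\Vu_n$ against every policy $\nu$, and some $\bm\nu$ gives $\E[G_n]\le\Vl_n$ against every policy $\mu$. Informed policies form a compact set in the product topology, on which probabilities of finite histories are continuous.

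\paragraph{Meeting time} Consider two independent plays. In the first, with states $s_t$, an informed policy $\bm\mu$ faces uniformly random actions. In the second, with states $s'_t$, an informed policy $\bm\nu$ does. The \emph{meeting time} is the least integer $D\ge2$ such that
\begin{equation}\label{eq:meeting}
\max_{0\le i,j\le D}\Pr(s_{i+1}=s'_{j+1})\ge 1/D\qquad\text{for all }\bm\mu,\bm\nu .
\end{equation}
It is infinite if there is no such integer. Some condition of this kind is needed for sublinear regret, since otherwise the first action could lead into a trap.

\begin{remark}\label{rem:D}
The usual connectivity assumptions bound $D$, whatever the observations.
\begin{enumerate}
\item Call a game \emph{$\rho$-erasing}, for $\rho\le1/2$, if some fixed state is entered with probability at least $\rho$ from every $(s,a,b)$. Taking $i=j=1$ gives $D\le\lceil\rho^{-2}\rceil$.
\item Suppose that a uniformly random max-player visits any given state within $d$ steps with probability at least $1/2$, from any state and against any policy. Take $i=0$ and a state of probability at least $1/S$ in the first play. This gives $D\le2S(d+1)$.
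\item Call a nonempty $Z\subseteq\cS$ a dominion of a player if, in each state of $Z$, that player has an action that surely keeps the state in $Z$. Suppose that every dominion of one player meets every dominion of the other, as in the ergodicity conditions of \citet{akian2015} for observed states. The states that have positive probability at some time in the two plays form two such dominions. So for each $(\bm\mu,\bm\nu)$, \eqref{eq:meeting} holds strictly for some $D$. By compactness one finite $D$ works for all pairs.
\end{enumerate}
\end{remark}

\section{Forgetful Implicit Exploration Online Mirror Descent}

Given a confidence level $\delta\in(0,1)$, set
\[
L:=\max\Big\{1,\Big\lfloor\frac{\log T}{4\log(AO)}\Big\rfloor\Big\},\quad
N:=\lfloor T/L\rfloor,\quad X:=\sum_{h=0}^{L-1}(AO)^h,\quad \iota:=\log\frac{6LXA}{\delta}.
\]
The information set $x_h$ at step $h$ of a block is the list of the learner's $h-1$ actions and observations \emph{within that block}. There are $X$ such lists. The update in Algorithm~1 is that of \citet{kozuno2021}.

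\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: \algo{} for the max-player.}

Set $\eta=\sqrt{\log A/(N(1+L)A)}$ and $\gamma=\sqrt{\iota/(2NA)}$, and let $\mu$ be uniform. In each of the $N$ blocks:
\begin{enumerate}
\item Discard the history. For $h=1,\dots,L$, play $a_h\sim\mu(\cdot\mid x_h)$, receive $r_h$, and record $\pi_h=\mu(a_h\mid x_h)$.
\item Set $Z_{L+1}=1$. For $h=L,\dots,1$, multiply $\mu(a_h\mid x_h)$ by
\[
Z_{h+1}\exp\Big(-\eta\,\frac{1-r_h}{\pi_1\cdots\pi_h+\gamma}\Big),
\]
set $Z_h=\sum_a\mu(a\mid x_h)$, and divide $\mu(\cdot\mid x_h)$ by $Z_h$.
\end{enumerate}
Play arbitrarily in the last $T-NL$ steps.
\end{minipage}}
\end{center}

A block costs $\cO(LA)$ operations, and the policy table has $XA\le(AO)^L$ entries.

\subsection{Conversion to episodic regret minimization}

\begin{lemma}\label{lem:learning}
In every game and against every opponent, with probability at least $1-\delta$,
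\[
N\Vl_L-G_T\le6(AO)^L\sqrt{T\iota}.
\]
\end{lemma}

\begin{proof}
Given the complete history before block $k$, let $s^k$ be the state and $\nu^k$ the opponent's continuation, and put $U_k(\mu):=\E^{s^k,\mu,\nu^k}[G_L]$. The block is a tree-like game of horizon $L$ with perfect recall, whose states are the complete histories within the block. Its rewards become functions of states and actions if we draw the outcome of every action pair in advance and hide these outcomes in the state.

Theorem~2 and Remark~2 of \citet{kozuno2021} apply to any such sequence of games and opponents chosen by an adversary. They state that with probability at least $1-\delta/2$ the block policies $\mu^k$ satisfy
\[
\max_\mu\sum_{k\le N}\big(U_k(\mu)-U_k(\mu^k)\big)\le
L\sqrt{2N\iota}+X\sqrt{2NA\iota}+X\sqrt{N(1+L)A\log A}+L\sqrt{\tfrac{(1+L)\iota\log A}{2}} .
\]
Since $L\le X$, $XA\le(AO)^L$ and $NL\le T$, the right side is at most $(3\sqrt2+1)(AO)^L\sqrt{T\iota}$. The policy attaining $\Vl_L$ has $U_k(\mu)\ge\Vl_L$ for all $k$. Finally, the Azuma--Hoeffding inequality gives $\sum_kU_k(\mu^k)-G_T\le L\sqrt{N\iota/2}$ with probability at least $1-\delta/2$. Adding the bounds proves the claim.
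\end{proof}

\section{Theoretical Analysis of \algo}

\begin{theorem}[regret bound]\label{thm:upper}
Let $T\ge(AO)^8$. In every game with meeting time $D$ and against every opponent, \algo{} satisfies, with probability at least $1-\delta$,
\[
\regret^T\le\frac{120\,T\log D}{\log L}+7\,T^{3/4}\sqrt{\log(6T/\delta)} .
\]
\end{theorem}

\begin{remark}
If $AO\le e^{\sqrt{\log T}}$ and $T$ is large, then $\log L\ge\frac13\log\log T$. With $\delta=1/T$ the expected regret is then $\cO(T\min\{1,\log D/\log\log T\})$. In a $\rho$-erasing game $\log D$ may be replaced by $\log(1/\rho)$.
\end{remark}

The meeting time is symmetric in the players, so the min-player has the same guarantee. Adding the two guarantees shows that the learning algorithms themselves form an approximate Nash equilibrium.

\begin{corollary}
Fix the action and observation sets. In every game with meeting time $D$, the profile in which both players run \algo{} with $\delta=1/T$ has exploitability gap $\cO(\log D/\log\log T)$ per step in the $T$-step game.
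\end{corollary}

If $D$ is infinite, the initial state may matter forever. The algorithm still obtains everything that does not depend on it. The \emph{anytime version} runs Algorithm~1 with $T=k$ and $\delta=(k+1)^{-2}$ for $k=1,2,\dots$ in succession.

\begin{theorem}[arbitrary games]\label{thm:all}
In every game, the anytime version satisfies $\liminf_nG_n/n\ge\vl$ almost surely, from every state and against every opponent. Conversely, there are a state $s$ and a policy $\nu$ such that $\limsup_n\E^{s,\mu,\nu}[G_n]/n\le\vl$ for every policy $\mu$, even one chosen with knowledge of the game, $s$ and $\nu$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

Subadditivity gives $V_T\le\Vu_T\le N\Vu_L+L$. Therefore
\[
\regret^T\le\underbrace{N(\Vu_L-\Vl_L)}_{\text{FORGETTING}}+\underbrace{N\Vl_L-G_T}_{\text{LEARNING}}+L .
\]
We have $2\le L\le(AO)^L\le T^{1/4}$ and $\iota\le\log(6T/\delta)$. By Lemma~\ref{lem:learning}, the last two terms sum to at most $7T^{3/4}\sqrt{\log(6T/\delta)}$. It remains to bound FORGETTING.

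\begin{theorem}[price of forgetting]\label{thm:forget}
In a game with meeting time $D$, for every $L\ge2$,
\[
\Vu_L-\Vl_L\le120\,L\,\frac{\log D}{\log L}.
\]
\end{theorem}

The plan is as follows. If the gap is large, each player has an informed policy that keeps the average reward on its own side of the gap, whenever the other player chooses to stop. We play these two policies against each other in two ways and obtain two overlapping laws for the rewards. We then show that such laws cannot disagree for long.

A \emph{stopping time of a player} is a possibly randomized stopping time based on that player's actions and observations. The first lemma selects a record time of a subadditive sequence, a device familiar from \citet{karlsson1999}.

\begin{lemma}[guarantees under stopping]\label{lem:stop}
Let $\eps>0$, $\theta_1:=\Vu_L/L-\eps$ and $\theta_2:=\Vl_L/L+\eps$. There are informed policies $\bm\mu$ and $\bm\nu$ with the following properties.
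\begin{enumerate}
\item Under $\bm\mu$, $\E[G_\tau-\theta_1\tau]\ge0$ for every policy and stopping time $\tau\le\lceil\eps L\rceil$ of the min-player.
\item Under $\bm\nu$, $\E[G_\tau-\theta_2\tau]\le0$ for every policy and stopping time $\tau\le\lceil\eps L\rceil$ of the max-player.
\end{enumerate}
\end{lemma}

\begin{proof}
Exchanging the players and replacing $r$ by $1-r$ turns the second claim into the first. The first is trivial if $\theta_1<0$, so let $\theta_1\ge0$. Let $n\in\{0,\dots,L\}$ maximize $\Vu_n-\theta_1n$. Then $n\ge\Vu_n-\theta_1n\ge\eps L$, and $\Vu_{n-k}\le\Vu_n-\theta_1k$ for all $0\le k\le n$. Let $\bm\mu$ guarantee $\Vu_n$ over $n$ steps. The min-player may follow any policy until $\tau$ and then switch to the policy attaining $\Vu_{n-\tau}$. Hence
\[
\Vu_n\le\E[G_\tau+\Vu_{n-\tau}]\le\Vu_n+\E[G_\tau-\theta_1\tau].\qedhere
\]
\end{proof}

The second lemma is purely probabilistic. We construct one stopping time for each law so that the two surviving measures stay within a factor $e^{\eps/3}$ of each other. The point is that this removes only a limited amount of mass, whatever the horizon.

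\begin{lemma}[overlapping laws]\label{lem:laws}
Let $P_0,P_1,P_2$ be finitely supported laws of $(r_1,\dots,r_n)\in[0,1]^n$ with $P_1\ge P_0/D$ and $P_2\ge P_0/D$. Let $0\le\theta_2<\theta_1\le1$ and $\eps:=\theta_1-\theta_2$. Suppose that every randomized stopping time $\tau\le n$ of the sequence satisfies
\[
\E_1[G_\tau-\theta_1\tau]\ge-D\quad\text{and}\quad\E_2[G_\tau-\theta_2\tau]\le D .
\]
Then $n\le4(D+1)\,\eps^{-1}D^{37/\eps}$.
\end{lemma}

\begin{proof}
Put $\alpha:=\eps/3$. We define masses on words $u$ of rewards. For the empty word $m_1=m_2=1$. Recursively,
\[
\tilde m_i(ur):=m_i(u)P_i(r\mid u),\qquad
m_1:=\min\{\tilde m_1,e^\alpha\tilde m_2\},\qquad m_2:=\min\{\tilde m_2,e^\alpha\tilde m_1\},
\]
where $\tilde m_i(ur)=0$ if $m_i(u)=0$. Then $m_i\le\tilde m_i\le P_i$ and $e^{-\alpha}m_1\le m_2\le e^\alpha m_1$. The mass $M_h:=\sum_{|u|=h}m_1(u)$ is nonincreasing in $h$.

\emph{Step 1: the surviving mass is small.} Let $\tau_i$ be the stopping time that, after seeing a nonempty word $u$, continues with probability $m_i(u)/\tilde m_i(u)$, and that stops at time $n$ at the latest. For $|u|=h$ we have $P_i(\tau_i\ge h,\ r_{1:h}=u)=\tilde m_i(u)$. Writing $r(u)$ for the last letter of $u$, and summing over $1\le|u|\le n$,
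\[
\E_i[G_{\tau_i}-\theta_i\tau_i]=\sum_u\tilde m_i(u)\,(r(u)-\theta_i).
\]
The sum $\sum_u(\tilde m_i(u)-m_i(u))$ telescopes over lengths and is at most $1$. So replacing $\tilde m_i$ by $m_i$ changes the right side by at most $1$. Subtracting the two hypotheses gives
\[
2(D+1)\ge\sum_u\Big(\eps\,m_1(u)+\big(m_2(u)-m_1(u)\big)\big(r(u)-\theta_2\big)\Big).
\]
Since $|m_2-m_1|\le(e^\alpha-1)m_1\le\eps m_1/2$, we obtain
\begin{equation}\label{eq:small}
nM_n\le4(D+1)/\eps .
\end{equation}

\emph{Step 2: the surviving mass is large.} Draw $r_{1:n}$ from $P_0$. All masses along this path are positive. Define
\[
\lambda_h:=\log\frac{m_1(r_{1:h})}{m_2(r_{1:h})},\qquad
\xi^i_h:=\log\frac{P_i(r_h\mid r_{1:h-1})}{P_0(r_h\mid r_{1:h-1})},\qquad\xi_h:=\xi_h^1-\xi_h^2 .
\]
Then $\lambda_h$ is the projection of $\lambda_{h-1}+\xi_h$ onto $[-\alpha,\alpha]$. Let $k_h:=|\lambda_{h-1}+\xi_h-\lambda_h|$, so that $m_1/\tilde m_1\ge e^{-k_h}$ at $r_{1:h}$. Let $d^i_h:=-\E_0[\xi^i_h\mid r_{1:h-1}]\ge0$. The chain rule gives $\sum_h\E_0[d^i_h]=\mathrm{KL}(P_0\|P_i)\le\log D$. By Jensen's inequality,
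\begin{equation}\label{eq:jensen}
\log M_n\ge\E_0\Big[\log\frac{m_1(r_{1:n})}{P_0(r_{1:n})}\Big]\ge-\log D-\sum_h\E_0[k_h].
\end{equation}

To bound the last sum, let $\psi\ge0$ be the function with $\psi(0)=0$ whose derivative is the projection onto $[-\alpha,\alpha]$. Then $\psi(\lambda_{h-1}+\xi_h)=\psi(\lambda_h)+\alpha k_h$. As $\psi'$ is $1$-Lipschitz and varies by at most $2\alpha\le2/3$,
\[
\psi(\lambda_{h-1}+\xi_h)-\psi(\lambda_{h-1})-\lambda_{h-1}\xi_h
\le\min\{\xi_h^2/2,\,2\alpha|\xi_h|\}\le2g(\xi_h^1)+2g(\xi_h^2),
\]
where $g(x):=\min\{x^2,|x|\}$. We have $g(x)\le e\,(e^x-1-x)$ for all real $x$, and $\E_0[e^{\xi^i_h}\mid r_{1:h-1}]\le1$. Hence $\E_0[g(\xi^i_h)]\le e\,\E_0[d^i_h]$. Also $\E_0[\lambda_{h-1}\xi_h]\le\alpha\,\E_0[d_h^1+d_h^2]$. Summing over $h$, the terms in $\psi$ telescope, and $\lambda_0=0$ gives
\[
\alpha\sum_h\E_0[k_h]\le2(\alpha+2e)\log D\le12\log D .
\]
By \eqref{eq:jensen}, $M_n\ge D^{-1-36/\eps}\ge D^{-37/\eps}$. Combining this with \eqref{eq:small} proves the lemma.
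\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Write $\Vu_L-\Vl_L=3\eps L$ and assume $\eps>0$. Note that $\eps\le1/3$. Take $\theta_1,\theta_2,\bm\mu,\bm\nu$ from Lemma~\ref{lem:stop}, so that $\theta_1-\theta_2=\eps$. Take $i,j\le D$ from \eqref{eq:meeting} and put $n:=\lceil\eps L\rceil-D$. Suppose first that $n\ge1$.

Run $\bm\mu$ against uniform actions for $i$ steps. Let $z$ be the resulting state and $\mu'$ the max-player's continuation policy. Independently, run $\bm\nu$ against uniform actions for $j$ steps, obtaining a state $z'$ and a continuation policy $\nu'$. Let $P_1$ be the law of $n$ rewards when $(\mu',\nu')$ is played from $z$, averaged over these draws. Let $P_2$ be the same law from $z'$. Conditionally on $z=z'$ the two experiments have the same law $P_0$. This event has probability at least $1/D$, so $P_1,P_2\ge P_0/D$.

The min-player can produce $P_1$ against $\bm\mu$. It plays uniformly for $i$ steps, draws $\nu'$ by privately simulating the second play, and then follows $\nu'$. Because it observes rewards, every stopping time $\tau\le n$ of the next rewards gives it the stopping time $i+\tau\le\lceil\eps L\rceil$. The first $i$ steps contribute at most $D$, so Lemma~\ref{lem:stop} gives $\E_1[G_\tau-\theta_1\tau]\ge-D$. In the same way the max-player can produce $P_2$ against $\bm\nu$, which gives $\E_2[G_\tau-\theta_2\tau]\le D$. Lemma~\ref{lem:laws} now yields
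\[
\eps L\le D+4(D+1)\eps^{-1}D^{37/\eps}.
\]
This inequality also holds if $n<1$. As $D\ge2$ and $1/\eps\ge3$, it implies $L\le7D\eps^{-2}D^{37/\eps}\le D^{40/\eps}$. Thus $\eps\le40\log D/\log L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

The block length tends to infinity with the epoch length $k$. By Lemma~\ref{lem:learning} and the Borel--Cantelli lemma, epoch $k$ almost surely earns at least $k(\vl-o(1))$. Each epoch is a vanishing fraction of the elapsed time, so the first claim follows.

For the converse we use the martingale of posteriors, as in \citet{aumann1995}. Apply Lemma~\ref{lem:stop} with $L=m^2$ and $\eps=1/m$, and take a limit point as $m\to\infty$. We obtain $\bm\nu=(q,(\nu_s))$ with $\E[G_\tau-\vl\tau]\le0$ for every policy and bounded stopping time of the max-player. Fix $s$ with $q(s)>0$. Let any $\mu$ play against $\bm\nu$, and let $\pi_k$ be the probability that the initial state is $s$ given the max-player's first $k$ actions and observations.

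For $n\ge k$, stop at time $k$ with probability $1-\pi_k$ and at time $n$ otherwise. This gives $\E[\pi_k(G_n-\vl n)]\le k$. The max-player observes $G_n$, so
\[
q(s)\,\E^{s,\mu,\nu_s}[G_n-\vl n]=\E[\pi_n(G_n-\vl n)]\le k+n\,\E|\pi_n-\pi_k| .
\]
Divide by $n$, let $n\to\infty$, and then let $k\to\infty$. The bounded martingale $(\pi_k)$ converges in $L^1$, so the claim holds with $\nu=\nu_s$. \qed

\section{A Matching Lower Bound}

\begin{theorem}[lower bound]\label{thm:lower}
There are universal constants $c>0$, $C$ and $T_0$ such that the following holds for every $T\ge T_0$ and every learning algorithm.
\begin{enumerate}
\item[(a)] For every integer $D\ge48$ there are an opponent and a game with meeting time at most $D$, $A=3$, $B=2$, $O=O'=6$ and $S\le C\log^2T$, such that
\[
\E[\regret^T]\ge c\,T\min\Big\{1,\frac{\log D}{\log\log T}\Big\}.
\]
\item[(b)] For every $\rho\in(0,1/2]$ there are an opponent and a $\rho$-erasing game with at most $(\log T)^C$ states, actions and observations, such that
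\[
\E[\regret^T]\ge c\,T\min\Big\{1,\frac{\log(1/\rho)}{\log\log T}\Big\}.
\]
\end{enumerate}
\end{theorem}

Play will consist of \emph{runs} of about $\log T$ steps, each slightly favoring one player. A player who interrupts a run starts one that favors the opponent. The max-player can also earn a favorable run by entering a password, as in the usual combination-lock constructions. The two kinds of run have overlapping laws, which keeps the meeting time small. We use rewards in $[-1,1]$; rescaling them to $[0,1]$ halves the regret.

\subsection{Runs}

Fix $\rho\in(0,1/2]$ and set
\[
n:=\lceil2\log_2T\rceil,\qquad\beta:=\frac1{30}\min\Big\{1,\frac{\log(1/\rho)}{\log n}\Big\}.
\]
Let $h_0:=0$ and $h_j:=\min\{n,\ h_{j-1}+1+\lfloor\beta h_{j-1}/2\rfloor\}$, and let $J$ be the first index with $h_J=n$. Since $h_j\ge(1+\beta/2)^{j-1}$ for $1\le j<J$, we have $J\le2+3\beta^{-1}\log n\le5\beta^{-1}\log n$.

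A run has positions $1,\dots,2n$ and coins $\sigma_1,\dots,\sigma_J\in\{-1,1\}$. Its reward is $\sigma_j$ at the positions in $(h_{j-1},h_j]$ and zero after position $n$. Let $P_\pm$ be the law of $J$ independent coins of mean $\pm\beta$. A run is \emph{positive} if its coins have law $P_+$ and \emph{negative} if they have law $P_-$. The intervals grow slowly enough that stopping does not overcome the bias.

\begin{lemma}\label{lem:run}
Suppose that a run with coin law $P_\pm$ lasts $\tau\in[2n]$ steps, where for each $j$ the event $\{\tau>h_{j-1}\}$ is independent of $\sigma_j$. Then its total reward $R$ satisfies $\pm\E[R]\ge\beta\,\E[\tau]/4$.
\end{lemma}

\begin{proof}
Let $\tau':=\min\{\tau,n\}$, and let $I$ be the index with $h_{I-1}<\tau'\le h_I$. Then
\[
R=\sum_{j\le I}(h_j-h_{j-1})\sigma_j-(h_I-\tau')\sigma_I .
\]
As $\{I\ge j\}=\{\tau>h_{j-1}\}$, the sum has mean $\pm\beta\,\E[h_I]$. Moreover $0\le h_I-\tau'\le\beta h_I/2$ and $h_I\ge\tau/2$.
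\end{proof}

The intervals also grow fast enough that $P_+$ and $P_-$ overlap. Their squared Hellinger affinity is
\[
(1-\beta^2)^J\ge e^{-10\beta\log n}\ge\rho^{1/3}\ge1-(1-\rho)^2 .
\]
By Le Cam's inequality their total variation distance is at most $1-\rho$, so $\min\{P_+,P_-\}$ has mass at least $\rho$. Let $Q_0$ be its normalization. There are then laws $Q_+$ and $Q_-$ with
\begin{equation}\label{eq:mix}
P_\pm=\rho\,Q_0+(1-\rho)\,Q_\pm .
\end{equation}
To start a run of sign $\pm$, we give it the hidden \emph{type} $0$ with probability $\rho$ and the type $\pm$ otherwise. Its coins are drawn one at a time from the law $Q_0$, $Q_+$ or $Q_-$ of its type. These laws are exchangeable, so the law of the next coin depends only on the type, the position and the number of positive coins so far. After a history of probability zero we use a fair coin.

\subsection{A game with three actions}

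For a password $w\in\{0,1\}^n$ we define a game $\Gamma_w$. A state $\omega$ lists the type of the current run, the position last played, the number of positive coins so far, the current coin, and a binary flag. We include all $24n(n+1)$ combinations. The max-player chooses $0$, $1$ or \emph{restart}, and the min-player chooses \emph{wait} or \emph{restart}. The first applicable rule is used.
\begin{enumerate}
\item If the max-player restarts, a negative run starts.
\item If the min-player restarts, a positive run starts.
\item If the position last played is $2n$, a new run starts. It is positive if the flag is up and negative otherwise.
\item Otherwise the run advances by one position. At position $n+i$ the flag goes down unless the max-player's action is $w_i$.
\end{enumerate}
A new run plays position $1$ at once and raises the flag. Both players observe only the reward and whether a run has just started. The initial state has position $2n$ and its flag down.

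The \emph{honest max-player} never restarts and enters $w$, counting positions from the last start it observed. The \emph{honest min-player} always waits.

To bound the meeting time, take $i=j=1$ in \eqref{eq:meeting}. The uniformly random players restart with probabilities $1/2$ and $1/3$. Both new runs then have type $0$ with probability $\rho^2$, in which case their first coins agree with probability at least $1/2$. So the two states agree with probability at least $\rho^2/12$. For part (a) we choose $\rho=\sqrt{12/D}$. The meeting time is then at most $D$, and $\log(1/\rho)\ge\frac16\log D$.

\subsection{A game whose state is constantly erased}

We now build a $\rho$-erasing game $\Gamma'_w$ that behaves like $\Gamma_w$. The players carry the state $\omega$ in the form of authenticated secret shares. This is a standard technique in secure computation \citep{rabin1989,goldreich2004}. After an erasure the game can detect an altered share but cannot tell who altered it. The decomposition \eqref{eq:mix} removes this difficulty, because a run of type $0$ is the right response in both cases.

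\paragraph{Tickets} Let $\F$ be a field whose size $K\in[n^4,3n^4)$ is a power of $3$. Identify the three types with $\mathbb Z_3$, fix $\phi:\F\to\mathbb Z_3$ with fibers of equal size, and label the states of $\Gamma_w$ by distinct elements of $\F$. To encode $\omega$, draw $x,c_0,c_1\in\F$ independently and uniformly. Let $m$ be the label of the state obtained by adding $\phi(x)$ to the type of $\omega$, and put
\[
f(\zeta):=m\zeta^2+c_1\zeta+c_0 .
\]
The min-player's ticket is $f$ and the max-player's ticket is $(x,f(x))$. A pair of tickets $(x,y)$ and $f$ is \emph{consistent} if $f(x)=y$. It is decoded by reading the label $m$ and subtracting $\phi(x)$ from the type. For every $\omega$ the following hold.
\begin{enumerate}
\item[(T1)] The max-player's ticket is uniform on $\F^2$. Given this ticket, a different one $(\tilde x,\tilde y)$ is consistent with $f$ with probability $0$ if $\tilde x=x$, and exactly $1/K$ otherwise, because $c_1$ is still uniform. If it is consistent, decoding returns $\omega$ with only its type changed, by $\phi(x)-\phi(\tilde x)$.
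\item[(T2)] The law of $f$ does not depend on the type of $\omega$. Given $f$, the point $x$ is uniform on a set of size $K/3$. A different polynomial of degree at most two is therefore consistent with probability at most $6/K$.
\end{enumerate}

\paragraph{The game $\Gamma'_w$} A state is either \emph{blank} or a consistent pair of tickets. The initial state is blank. At each step both players submit a ticket, and the max-player also submits a bit.
\begin{enumerate}
\item If the state is a pair and the submitted pair differs from it, a new run starts. Its type is $-$ if the max-player's ticket differs and $+$ otherwise.
\item If the state is blank and the submitted pair is inconsistent, a new run of type $0$ starts.
\item Otherwise the submitted pair is decoded. One step of $\Gamma_w$ is played from the decoded state, with the submitted bit and no restart.
\end{enumerate}
The resulting state of $\Gamma_w$ is encoded with fresh randomness. Each player observes its own new ticket, the reward, and whether a run has just started. Independently of everything else, the next state is blank with probability $\rho$, and otherwise it is the new pair of tickets. This game is $\rho$-erasing and has $n^{\cO(1)}$ states, actions and observations.

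Honest players resubmit the ticket they last received, and the honest max-player enters $w$ as before. At the first step they submit fixed tickets, that of the min-player carrying the label of the initial state of $\Gamma_w$.

Suppose that one player is honest. A \emph{forgery} is a step after the first at which the other player alters its ticket and the submitted pair is nevertheless decoded. By (T1) and (T2), a step is a forgery with probability at most $6/n^4$. Now modify the rules so that an altered ticket always counts as inconsistent in a blank state. The erasure is independent of what the players have seen. Altering a ticket therefore starts a run of type $0$ with probability $\rho$, and otherwise a run whose type favors the honest player. This is exactly a restart in $\Gamma_w$. By (T1) and (T2), a player's tickets also reveal nothing about the type, and hence nothing about future coins. So under the modified rules, as in $\Gamma_w$, Lemma~\ref{lem:run} applies to each run conditionally on the past, excluding the draw or erasure that determines its type.

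\subsection{Proof of Theorem~\ref{thm:lower}}

We treat $\Gamma_w$ and $\Gamma'_w$ together. Cut time into windows of $n^2$ steps, leaving fewer than $n^2$ steps at the end. When bounding the reward of a window in $\Gamma'_w$, we use the modified rules from the second step of that window on. This changes the play with probability at most $6/n^2$, and so changes the expected reward of the window by at most $12$. A run is regarded as ending when the window ends. Since $\beta\ge\log2/(30\log n)$, all estimates below hold for $T\ge T_0$, with $T_0$ independent of $\rho$.

\paragraph{The value is large} Let the max-player be honest and the min-player arbitrary. Some run starts at one of the steps $2,\dots,2n+1$ of the window. The max-player sees it start and enters the password correctly from then on, so every later run in the window is positive. These later runs cover all but at most $4n$ steps. By Lemma~\ref{lem:run}, the expected reward of the window is at least $\beta(n^2-4n)/4-4n-12\ge\beta n^2/5$. Hence for every $w$,
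\begin{equation}\label{eq:value}
V_T\ge\beta T/5-2n^2 .
\end{equation}

\paragraph{The learner's reward is small} Let the min-player be honest. Consider first the \emph{locked} game, in which the flag is ignored and every completed run is followed by a negative one. In each window, all runs that start after its first step are negative, and they cover all but at most $2n$ steps. The expected reward of the window is at most $2n+12-\beta(n^2-2n)/4\le0$. So $\E[G_T]\le n^2$ in the locked game.

In the true game, the flag affects the learner's observations only through the sign of the run that follows a completed run. This is clear for $\Gamma_w$. For $\Gamma'_w$ it follows from (T1): neither the law of the learner's ticket nor its forgery probability depends on $\omega$, and its forgeries change neither the position nor the flag. We can therefore couple the learner's play in the true game with its play in the locked game until it completes a run in which it has entered exactly $w$.

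Let $w$ be uniformly random. The learner's play in the locked game is independent of $w$ and contains at most $T$ completed runs. The coupling thus fails with probability at most $T2^{-n}\le1/T$. Consequently some $w$ has $\E[G_T]\le n^2+2$.

Together with \eqref{eq:value}, this gives $\E[\regret^T]\ge\beta T/6$ before rescaling. Since $\log n\le2\log\log T$, part (b) follows from $\Gamma'_w$, and part (a) follows from $\Gamma_w$ with $\rho=\sqrt{12/D}$. \qed

\begin{remark}
Theorem~\ref{thm:forget} is also tight. Build $\Gamma_w$ with any $n\ge3$ and take $L=n$. From position $2n$ with the flag down, a waiting min-player makes every run in the next $L$ steps negative. With the flag up, a max-player who never restarts makes them all positive. Lemma~\ref{lem:run} gives $\Vu_L-\Vl_L=\Omega(L\min\{1,\log D/\log L\})$ for every $D\ge48$.
\end{remark}

\section{Conclusion}

A zero-sum POMG with finite meeting time can be learned from one play, without a model, resets or informative observations. The minimax regret is of order $T\min\{1,\log D/\log\log T\}$, and \IXOMD{} run on blocks attains it. The two logarithms have separate causes. Making the price of forgetting smaller than $\eps$ per step can require blocks of $D^{\Theta(1/\eps)}$ steps, and learning to play such a block can take exponentially long. Erasing the state does not improve the rate, because two opposed players can be made to remember it for the game.

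Two questions remain open. First, our hard games grow polylogarithmically with $T$, so the lower bound does not exclude a polynomial rate in each fixed finite game with finite meeting time. Second, the hard erasing games use polylogarithmically many actions and observations, and we do not know the minimax rate for erasing games when these numbers are constant.

\end{document}
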